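# Temporal Reward Smoothing in Preference-Based Multi-Agent Reinforcement Learning: Memory and Equilibrium Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward models for preference-based multi-agent reinforcement learning (PbMARL) can be regularized by penalizing the squared change in predicted reward between consecutive steps. We ask which game the agents end up playing, and find that the answer depends on the memory of the reward model.

(1) With a memoryless model, smoothing can reverse incentives and leave a Nash gap of a constant fraction of the return range, even with unlimited, uniformly random data. No sliding window shorter than the episode makes the bias vanish uniformly with the penalty weight.

(2) With a model that sees the whole history, every quadratic penalty acts like handing control to the behavior policy at a random time. For $m$ players, per-step rewards in $[0,b]$, return range $B$ and smoothing weight $\lambda$, the Nash gap is $O(m(1+B)\,b\,(\lambda e^{B})^{1/3})$. This bound contains no coverage coefficient and no further dependence on the horizon. We determine the worst-case gap, for all $\lambda$ below a saturation level, up to a factor $O(1+B)$.

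We also prove that a full-memory model never overstates the win rate of its own optimal policy, and that the separation persists under variance normalization of the penalty.

**Keywords:** multi-agent reinforcement learning · preference feedback · reward regularization · maximum principle

## 1 Introduction

A preference between two trajectories carries information only about total rewards. A fitted reward model may therefore place its output on a few arbitrary steps, which makes policy optimization difficult. Zhang et al. (2024), who introduced PbMARL, counter this with a mean squared error penalty along the time axis. They apply it to a feedforward reward model in three environments and to a recurrent one in a fourth.

Their guarantee under unilateral coverage concerns the unpenalized likelihood. The penalty has a fixed weight, so its effect remains however much data is collected. It can also change trajectory totals, and with them the players' incentives. This leaves a basic question: *which game does a temporally smoothed reward define, and how far are its equilibria from equilibria of the true game?*

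We answer this question for the population objective, where all error is bias caused by the penalty. Feedforward and recurrent models turn out to behave very differently, even though the true reward is Markov and both can represent it.

### 1.1 Contributions and Technical Novelties

**1. Limited Memory Distorts the Game.** We construct two-player cooperative games in which every equilibrium of the learned game is far from a true equilibrium. One construction uses a memoryless model and uniformly random data. Another works for every window shorter than the episode and every positive weight (Section 4.1).

**2. A Nearly Tight, Coverage-Free Bound for Full Memory.** On history-dependent models, we show that any quadratic penalty reduces to a graph Laplacian on trajectories. This has three consequences (Sections 4.2 and 4.3).

- **Handover.** For small return range, the learned game is close to the true game with control passed to the behavior policy at an explicit random time. Under squared loss this description is exact.
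- **Uniform accuracy.** We bound the return error on every trajectory in the support of the data, however rare. A mean-square analysis would instead pay for a change of measure. Our proof uses a maximum principle and a level-set argument, and puts the usual Bradley–Terry factor $e^B$ under a cube root.
- **No overstated win rate.** The team-optimal policy of the learned reward beats the behavior policy at least as often as the model predicts. This holds for every penalty weight and does not require Bradley–Terry labels.

**3. Consequences for Practice.** We extend the separation to the variance-normalized objective of Zhang et al. (2024). We also give a recurrent filter that smooths any estimated reward without changing any trajectory total (Section 5).

| Reward model | Fixed weight $\lambda$ | Variance-normalized weight $\alpha$ |
|---|---|---|
| Memoryless, uniform data | $\Omega(\min\{1,\lambda\})$ | $\Omega(1)$ |
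| Window $k<H$, worst-case data | $\ge (1-k/H)/4$ for all $\lambda>0$ | not studied |
| Full memory, any data | $\le 9m\lambda^{1/3}/H$ | $O\big(m(\alpha/(s^2H))^{1/3}\big)$ |

*Table 1: Nash gap of learned equilibria for horizon $H$ and per-step rewards in $[0,1/H]$. Here $s^2$ is the variance of the return in the data. The last column assumes large $H$, and its upper bound concerns the stationary points specified in Theorem 5.*

## 2 Related Works

**Offline Learning from Preferences.** Single-agent guarantees include Zhu et al. (2023), Zhan et al. (2024) and Ren and Xie (2026). Unilateral coverage originates in Cui and Du (2022) and Zhong et al. (2022). It was carried over to preferences by Zhang et al. (2024) and to corrupted preferences by Nika et al. (2026). These works control statistical error through a coverage coefficient and do not treat the bias of a temporal penalty.

**Reward Redistribution and Smoothing.** RUDDER (Arjona-Medina et al., 2019) redistributes reward while preserving returns. DreamSmooth (Lee et al., 2024) proves policy invariance for a fixed causal moving average, and Abboud and Gal (2026) give conditions under which shaping preserves Nash equilibria. A penalized fit need not satisfy such invariance conditions.

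Two works are closest to ours. Ren et al. (2022) show that randomized return decomposition is least squares plus a penalty on the variance of the reward over time, and they identify its Markov minimizer at the strongest penalty. Nikulkov (2026) regularizes a sequence model with stop-gradient penalties whose minimizers are conditional expectations of its final score. We study how the penalty changes the learned total itself. We know of no earlier bound on the resulting equilibrium error.

**Related Ideas.** Spreading each revision of an expected total over the remaining time is the logic of consumption smoothing (Hall, 1978). The link between the Bradley–Terry fit and average win rates is classical; see Siththaranjan et al. (2024). Randomly truncated lookahead underlies the $\kappa$-greedy policies of Efroni et al. (2018), and Eysenbach et al. (2023) relate critic regularization to one-step policy improvement. Roughness divided by variance is the criterion of slow feature analysis (Wiskott and Sejnowski, 2002). Testing an equation on level sets is a standard device for elliptic problems (Stampacchia, 1965).

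## 3 Preliminaries

**General-sum Markov Games.** We consider a finite game with $m$ players, horizon $H\ge2$ and a fixed initial state. Available actions may depend on the step and the state. Write $z_h=(s_h,\mathbf a_h)$ and $\tau=z_{1:H}$. Player $i$ has rewards $r_{h,i}(z_h)\in[0,b]$ and return $R_i(\tau)=\sum_h r_{h,i}(z_h)$. The game is *cooperative* if all players share one reward. Policies may depend on the history. For return functions $F=(F_i)$ and a product policy $\pi$, let

$$\text{Nash-Gap}_F(\pi)=\sum_{i=1}^m\Big[\max_{\pi_i'}\mathbb E_{\pi_i',\pi_{-i}}F_i-\mathbb E_\pi F_i\Big].$$

**Preference Data.** Let $\mu$ be the trajectory law of an arbitrary behavior policy, possibly correlated or a mixture of policies. Let $\mathcal T$ be its support. Unmarked expectations are over independent $\tau,\tau'\sim\mu$. For $F:\mathcal T\to\mathbb R$, write $\Delta F=F(\tau)-F(\tau')$ and $\operatorname{osc}F=\max F-\min F$.

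Player $i$ reports $y_i=1$ with probability $\sigma(\Delta R_i)$ and $y_i=-1$ otherwise, where $\sigma(x)=1/(1+e^{-x})$. We fix $B\ge\max_i\operatorname{osc}R_i$.

A policy $\pi$ is *unilaterally supported* if every $(\pi_i',\pi_{-i})$ generates only trajectories in $\mathcal T$. This is the qualitative form of unilateral coverage. It holds for all policies whenever the data mixture includes the uniformly random policy. For such $\pi$ and any returns $G$,

$$\text{Nash-Gap}_R(\pi)\le\text{Nash-Gap}_G(\pi)+\sum_i\operatorname{osc}(G_i-R_i).\tag{1}$$

**Regularized Reward Models.** Rewards are fitted separately for each player, so we drop the index $i$. A reward model is a vector $g=(g_1,\dots,g_H)$ with return $G=\sum_hg_h$. In a *window-$k$* model, $g_h$ is an arbitrary function of the last $k$ entries of $z_{1:h}$. We call $k=1$ *memoryless* and $k=H$ *full memory*. For a positive semidefinite $Q\in\mathbb R^{H\times H}$, the learned model minimizes

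$$L(G)+\mathbb E[g^\top Qg],\qquad L(G)=-\mathbb E\log\sigma(y\,\Delta G).\tag{2}$$

*Temporal smoothing* is the case

$$\mathbb E[g^\top Qg]=\lambda\,\mathcal E(g),\qquad \mathcal E(g)=\mathbb E\sum_{h=1}^{H-1}(g_{h+1}-g_h)^2,\qquad\lambda>0.$$

Other choices of $Q$ give squared outputs, squared higher differences and variance over time. The *learned game* has the true transitions and the learned returns.

## 4 Equilibrium Bias Theory for Reward Smoothing

We first show that smoothing is unsafe with limited memory, and then characterize its effect with full memory. Formal statements and proofs are in Appendix A.

### 4.1 Limited Memory is Insufficient

**Theorem 1.** (Informal) *Under temporal smoothing, there are two-player cooperative games in which every equilibrium of the learned game has true Nash gap*

*(a) $\Omega(bH\min\{1,\lambda\})$, for a memoryless model and uniformly random data;*

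*(b) at least $b(H-k)/4$, for any given window $k<H$ and any given $\lambda>0$, with data of full support.*

In (a), an action affects two components of the reward in opposite directions. One component fluctuates faster and is shrunk more, which reverses the incentive.

In (b), the data come mostly from two fixed policies, and smoothing flattens the reward along each. A trajectory that switches from one to the other then receives the wrong total. The window is too short to notice the switch.

### 4.2 Full Memory is Sufficient

A full-memory model can pay a reward gradually after it has been earned. The cheapest way to pay one unit using only steps $t,\dots,H$ costs

$$c_t=\min\Big\{x^\top Qx:\ x_1=\dots=x_{t-1}=0,\ \textstyle\sum_hx_h=1\Big\}.$$

The feasible sets are nested, so $0\le c_1\le\dots\le c_H$. For $\kappa>0$ we can therefore define an independent random time $T\in\{0,\dots,H\}$, and two associated quantities, by

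$$\Pr(T\ge t)=\frac1{1+\kappa c_t},\qquad \bar R_\kappa=\sum_{t=0}^H\Pr(T=t)\,\mathbb E[R\mid z_{1:t}],\qquad \Lambda_\kappa=\mathbb E[H-T].$$

We call the game with returns $\bar R_\kappa$ the *handover game*. In it, the players control steps $1,\dots,T$, the behavior policy finishes the episode, and everyone receives the true return. The expected number of steps handed over is $\Lambda_\kappa$. For temporal smoothing, Lemma 5 gives

$$\Lambda_\kappa\asymp\min\{\kappa\lambda,\ (\kappa\lambda)^{1/3},\ H\}.$$

**Theorem 2.** (Informal) *For full memory, any $Q$ and $B\le1$, the learned return equals $\bar R_4$ up to a constant and a uniform error of $B^2b\Lambda_4$. If returns are observed and fitted by least squares, it equals $\bar R_1$ up to a constant.*

For larger $B$, comparisons saturate and the penalty becomes stronger relative to the likelihood. The next theorem quantifies this.

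**Theorem 3.** (Informal) *Let $\kappa=1/\sigma'(B)\le4e^B$. For full memory, any $Q$ and any $\mu$, every unilaterally supported equilibrium of the learned game has true Nash gap $O(m(1+B)b\Lambda_\kappa)$. For temporal smoothing, a gap of $\Omega(m\min\{1,b\Lambda_\kappa\})$ occurs.*

Coverage drops out because the likelihood and the penalty both weight a trajectory by its probability under $\mu$. That weight cancels from the optimality condition, and what remains obeys a maximum principle.

The lower bound shows that the exponential in $B$ is real. A constant smoothing weight is safe for long episodes with bounded total return. It can be much more harmful when the return range grows with $H$.

### 4.3 Full Memory is Conservative

**Theorem 4.** (Informal) *Consider a team with one full-memory reward model, any $Q$ and arbitrary noisy preferences. Let $\pi$ maximize the learned return, with or without a KL penalty toward $\mu$. The true win rate of $\pi$ against the behavior policy is at least the win rate predicted by the model.*

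Memoryless models lack this property. In Theorem 5 below, the model predicts that its optimal policy beats uniformly random play, and that policy in fact loses.

## 5 Algorithmic Techniques for Safe Smoothing

### 5.1 Variance Normalization

Zhang et al. (2024) use the weight $\lambda=\alpha/V(g)$ and do not differentiate through $V$. Here $V(g)$ is the variance of $g_h(\tau)$ for uniform $h$ and $\tau\sim\mu$. By convexity, $g$ is a *stationary point* of this procedure exactly when $V(g)>0$ and $g$ minimizes $L+\lambda\mathcal E$ at $\lambda=\alpha/V(g)$.

**Theorem 5.** *Consider cooperative games with $b=1/H$. Fix $\alpha>0$ and let $s^2=\operatorname{Var}R>0$.*

*(a) With full memory and $H\ge3000\alpha/s^5$, there is a stationary point with $\operatorname{Var}G\ge s^2/4$. At every such point, all unilaterally supported equilibria of the learned game have true Nash gap at most $15m(\alpha/(s^2H))^{1/3}$.*

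*(b) For all sufficiently large $H$, there is a two-player game with uniformly random data and $s\ge10^{-3}$ in which memoryless stationary points exist. At each of them, every learned equilibrium has true Nash gap at least $1/400$. The learned team optimum has predicted win rate above $1/2$ and true win rate below $1/2$.*

On the same data and with the same $\alpha$, the gap thus tends to zero with memory and stays constant without it. The bound in (a) improves with $s$. This gives dataset diversity a role beyond coverage, since a wider spread of returns lowers our upper bound on the effective smoothing weight.

### 5.2 Return-Preserving Smoothing

Smoothing can also be applied after fitting. Let $F$ be any estimated return. Let $\hat M_h(z_{1:h})$ be any forecast of $M_h=\mathbb E[F\mid z_{1:h}]$, with $\hat M_H=F$. Write $S_n=\sum_{j=1}^nj^2$. Set $Y_1=\hat M_1$ and $g_1=Y_1/H$. For $h\ge2$ and $n=H-h+1$, set

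$$g_h=g_{h-1}+\frac n{S_n}(\hat M_h-Y_{h-1}),\qquad Y_h=Y_{h-1}+n(g_h-g_{h-1}).\tag{3}$$

**Theorem 6.** *The filter (3) satisfies $\sum_hg_h=F$ on every trajectory, and*

$$\mathcal E(g)\le\mathcal E^*(F)+\max_h\mathbb E(\hat M_h-M_h)^2,$$

*where $\mathcal E^*(F)$ is the least roughness of any full-memory model with return $F$. If $F$ is a sum of per-step rewards in $[0,b]$, then $\mathcal E^*(F)\le\frac32b^2$.*

Forecast errors affect only smoothness. Any finite-sample guarantee for equilibria of the game with returns $F$ holds unchanged after filtering. Theorems 5 and 6 are proved in Appendix B.

## 6 Discussion

Temporal smoothing changes the game being solved. A model with memory can postpone payment, so it mainly misprices decisions made near the end of the episode. A memoryless model cannot postpone payment and may misprice every decision.

Theorems 1–5 concern population objectives over unrestricted window classes. They show which errors remain with unlimited data, and they do not give a sample complexity for fitting a recurrent model. The lower bounds are worst-case and are compatible with the empirical gains reported by Zhang et al. (2024). We ran no experiments. We leave open whether the factor $1+B$ in Theorem 3 can be removed.

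## Appendix A Missing Proofs in Section 4

### A.1 Limited Memory is Insufficient

**Theorem 7.** (Restatement of Theorem 1(a)) *Let $H\ge4$, $0<b\le1/H$ and $\delta\in(0,1]$. There is a two-player cooperative game whose uniformly random behavior policy gives every possible $z_h$ probability at least $1/4$, with the following property. For every $\lambda\ge\delta$, every equilibrium of the memoryless learned game has true Nash gap at least $\delta bH/400$.*

*Proof.* **The game.** Let $N=\lfloor H/2\rfloor-1\ge H/5$. At step 1, player 2 picks $\xi\in\{\pm1\}$, which all later states record. For $j\le N$, the state at step $2j$ is $\xi$, and player 1 picks $a_j\in\{\pm1\}$. The state at step $2j+1$ is $(\xi,x_j)$, where $x_j=a_j$ with probability $3/4$ and $x_j=-a_j$ otherwise. In the remaining one or two steps the state is $\xi$. There are no other choices.

Put $\epsilon=b/100$, $\zeta=\epsilon N/2$, $p=-\epsilon$ and $q=3(1+\delta)\epsilon$. Every step pays $b/2+\zeta\xi/H$. In addition, step $2j$ pays $(p+q)a_j/2$ and step $2j+1$ pays $(p-q)x_j/2$. All rewards lie in $[0,b]$. Up to a constant,

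$$R=\zeta\xi+pX_++qX_-,\qquad X_\pm=\sum_j\frac{a_j\pm x_j}2.$$

Under any policy, this has expectation

$$\zeta\,\mathbb E_\pi\xi+\frac{3p+q}4\sum_j\mathbb E_\pi a_j.\tag{4}$$

The true coefficient $3p+q=3\delta\epsilon$ is positive. We show that its learned counterpart is negative.

**Reduction to three parameters.** A memoryless model has the form $\ell_h+k_h\xi$ at step $h$, plus $(u_j+u_j'\xi)a_j$ at step $2j$ and $(v_j+v_j'\xi)x_j$ at step $2j+1$. Its roughness is

$$\sum_h\big[(\ell_{h+1}-\ell_h)^2+(k_{h+1}-k_h)^2\big]+\sum_j\big[\psi(u_j,v_j)+\psi(u_j',v_j')\big],$$

where $\psi(u,v)=2u^2+2v^2-uv$. The loss ignores $\ell$ and depends on $k$ only through its sum, so both are constant in $h$ at a minimizer.

The objective is strictly convex and coercive in $(\sum_hk_h,u,v,u',v')$. It is invariant under permutations of $j$. It is also invariant under $g(\tau)\mapsto-g(-\tau)$, where $-\tau$ flips every sign, because $\mu$ is symmetric and the centered return is odd. Hence $u'=v'=0$, and $u_j,v_j$ do not depend on $j$.

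The learned model therefore has the same form as the true one, with parameters $(\hat\zeta,\hat p,\hat q)$. Its roughness is $N(3\hat p^2+5\hat q^2)/4$.

The vector $\phi=(\xi,\ 2X_+/\sqrt{3N},\ 2X_-/\sqrt N)$ has mean zero and identity covariance. For $G=\langle\vartheta,\phi\rangle$ the objective is

$$L(\vartheta)+\lambda\,\vartheta^\top K\vartheta,\qquad K=\operatorname{diag}(0,1,5).$$

The true parameter is $\theta=(\zeta,\theta')$, where

$$\theta'=\tfrac12\epsilon\sqrt{3N}\,\big(-1,\ \sqrt3(1+\delta)\big),\qquad \rho:=\|\theta'\|\le3.2\,\epsilon\sqrt N.$$

**Localization.** Since $|X_+|+|X_-|\le N$, the last two coordinates of $\phi$ have norm at most $2\sqrt N$. On the ball $\|\vartheta-\theta\|\le2\rho$ we therefore have

$$|\Delta G|\le2(\zeta+2\rho+6\rho\sqrt N)\le0.27.$$

The Hessian of $L$ is $\mathbb E[\sigma'(\Delta G)\Delta\phi\Delta\phi^\top]$. On this ball it lies between $I/2.1$ and $I/2$. Also $\nabla L(\theta)=0$.

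The objective is thus at least $L(\theta)+\rho^2/1.05$ on the boundary of the ball, and at most $L(\theta)+\rho^2/4$ at the interior point $(\zeta,0,0)$. By convexity, the minimizer satisfies

$$\|\hat\theta-\theta\|\le2\rho\quad\text{for every }\lambda>0.\tag{5}$$

**The sign of the incentive.** The optimality condition is $\theta-\hat\theta=4\lambda J^{-1}K\hat\theta$, where $J$ is twice the average Hessian of $L$ between $\theta$ and $\hat\theta$. Let $\Gamma$ be the lower right $2\times2$ block of $J^{-1}$, so that $I\preceq\Gamma\preceq1.05I$. With $w=(\hat\theta_2,5\hat\theta_3)$, the last two equations read

$$\big(\operatorname{diag}(1,1/5)+4\lambda\Gamma\big)w=\theta'.$$

The quantity $3\hat p+\hat q$ is a positive multiple of $5w_1+w_2/\sqrt3$. By Cramer's rule, it has the sign of

$$\delta-4\lambda\Big[5\Gamma_{22}-(1+\delta)\Gamma_{11}+\big(5\sqrt3(1+\delta)-1/\sqrt3\big)\Gamma_{12}\Big].$$

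The bracket is at least $5-2.1-0.9=2$, so the sign is negative when $\lambda\ge\delta$.

By (4), in every learned equilibrium all $a_j=-1$ almost surely. Switching to $+1$ gains $\frac32\delta\epsilon N\ge\delta bH/400$ in the true game. ∎

**Theorem 8.** (Restatement of Theorem 1(b)) *For all $b,\lambda>0$ and $1\le k<H$, there are a two-player cooperative game and a law $\mu$ of full support with the following properties. Every possible $z_h$ has probability at least $1/2$, and every equilibrium of the window-$k$ learned game has true Nash gap at least $b(H-k)/4$.*

*Proof.* Let $n=\lfloor(H-k+1)/2\rfloor\ge1$ and $j=H-n$, so that $j-k+1\ge n$. Player 1 picks $x\in\{\pm1\}$ at step 1. The state records $x$ through step $j-k+1$ and is then blank through step $j+1$. At step $j+1$, player 2 picks $x'\in\{\pm1\}$, which later states record.

Each of the first $n$ steps pays $b$ if $x=1$. Each of the last $n$ steps pays $b/2$ if $x'=-1$. All other rewards are zero. Up to a constant, $R=\frac{bn}2x-\frac{bn}4x'$.

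Under $\mu$, both signs are uniform and $\Pr(x\ne x')=\varepsilon$. This is a mixture of two deterministic policies and the uniform policy.

A window ending at $h\le j$ reveals exactly $x$, and a window ending at $h>j$ reveals exactly $x'$. So $g_h=\ell_h+d_hx$ for $h\le j$, and $g_h=\ell_h+d_hx'$ for $h>j$. The intercepts separate from the rest of the objective and are constant at a minimizer.

What remains is a finite convex function of $d\in\mathbb R^H$ that is continuous in $\varepsilon$. At $\varepsilon=0$, the loss is minimized exactly when $\sum_hd_h=bn/4$, and the penalty vanishes exactly when $d$ is constant. The unique minimizer is then $d_h=bn/(4H)$.

Finite convex functions that converge pointwise converge locally uniformly, so the minimizers converge to this point as $\varepsilon\to0$. For small $\varepsilon>0$, all $d_h$ are therefore positive. In every learned equilibrium player 2 picks $x'=1$, and switching gains $bn/2\ge b(H-k)/4$. ∎

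### A.2 Full Memory is Sufficient

Write $E_tF=\mathbb E[F\mid z_{1:t}]$, with $E_0F=\mathbb EF$, and let $D_t=E_t-E_{t-1}$. With $c_0=0$, define

$$A=\sum_{t=1}^Hc_tD_t=\sum_{t=0}^{H-1}(c_{t+1}-c_t)(I-E_t).\tag{6}$$

The coefficients on the right are nonnegative, which gives two properties.

- **(P1)** $Au\ge0$ at a maximizer of $u$, and $Au\le0$ at a minimizer.
- **(P2)** $\mathbb E[\mathbf 1\{u>v\}\,Au]\ge0$ for every $v\in\mathbb R$.

For (P2), each term is an expected conditional covariance of $u$ with a nondecreasing function of $u$.

**Lemma 1.** *Among full-memory models with return $G$, the minimum of $\mathbb E[g^\top Qg]$ is $c_1(\mathbb EG)^2+\mathbb E[G\,AG]$.*

*Proof.* By orthogonality of martingale differences,

$$\mathbb E[g^\top Qg]=(\mathbb Eg)^\top Q(\mathbb Eg)+\sum_t\mathbb E[(D_tg)^\top Q(D_tg)].$$

The first $t-1$ coordinates of $D_tg$ vanish, and its coordinates sum to $D_tG$. Hence $(D_tg)^\top Q(D_tg)\ge c_t(D_tG)^2$. In the same way, the first term is at least $c_1(\mathbb EG)^2$.

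Let $x^{(t)}$ attain $c_t$. The model $g=x^{(1)}\mathbb EG+\sum_tx^{(t)}D_tG$ has return $G$ and attains equality. Its coordinate $g_h$ depends only on $z_{1:h}$. ∎

Define the true and predicted win rates of a trajectory by

$$W(\tau)=\mathbb E_{\tau'}\Pr(y=1\mid\tau,\tau'),\qquad W_G(\tau)=\mathbb E_{\tau'}\sigma(\Delta G).$$

Call preferences *noisy* if $\Pr(y=1\mid\tau,\tau')=1-\Pr(y=1\mid\tau',\tau)\in(0,1)$ for all pairs. Bradley–Terry preferences are noisy and have $W=W_R$.

**Lemma 2.** *For noisy preferences, the full-memory learned return exists. Up to an additive constant, it is the unique solution of*

$$W_G+AG=W\quad\text{on }\mathcal T.\tag{7}$$

*Proof.* The loss ignores constants. By Lemma 1, the centered learned return minimizes $L(G)+\mathbb E[G\,AG]$, which is strictly convex and coercive on centered functions. By symmetry in $\tau$ and $\tau'$, its derivative in direction $F$ is $2\mathbb E[F(W_G-W+AG)]$. The function $W_G-W+AG$ has mean zero, so it is orthogonal to all centered $F$ exactly when it vanishes. ∎

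**Lemma 3.** *The function $f=R-\bar R_\kappa$ satisfies $f=\kappa A\bar R_\kappa$, $\mathbb Ef=0$ and $\operatorname{osc}f\le2b\Lambda_\kappa$. Moreover, $\operatorname{osc}\bar R_\kappa\le B$.*

*Proof.* We have $\bar R_\kappa=\mathbb ER+\sum_t(1+\kappa c_t)^{-1}D_tR$, which gives the first two claims. The third follows by averaging $|R-E_tR|\le b(H-t)$ over $t=T$. The last holds because each value of $\bar R_\kappa$ is an average of values of $R$. ∎

**Theorem 9.** (Restatement of Theorem 2) *For every $\mu$, $Q$ and $B$, the full-memory learned return satisfies*

$$1-e^{-\operatorname{osc}(G-\bar R_4)}\le\sinh^2(B/2)\,\operatorname{osc}(R-\bar R_4).$$

*If $B\le1$, then $\operatorname{osc}(G-\bar R_4)\le B^2b\Lambda_4$ and $\operatorname{osc}(G-R)\le3b\Lambda_4$. If $L(G)$ is replaced by $\mathbb E(G-R)^2$, then $G-\bar R_1$ is constant, for every $B$.*

*Proof.* Put $\bar R=\bar R_4$, $u=G-\bar R$ and $f=R-\bar R$. Lemmas 2 and 3 give

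$$W_G-W_{\bar R}+Au=W_R-W_{\bar R}-f/4=:\eta.$$

Let $\tau_+$ maximize $u$ and let $\tau_-$ minimize it. We bound $\eta(\tau_+)-\eta(\tau_-)$ using each side of this equation.

For the left side, (P1), Lemma 4 and $|\Delta\bar R|\le B$ give

$$\eta(\tau_+)-\eta(\tau_-)\ge\sigma'(B)\,\mathbb E\big[(1-e^{-(\max u-u)})+(1-e^{-(u-\min u)})\big]\ge\sigma'(B)(1-e^{-\operatorname{osc}u}).$$

The last step uses subadditivity of $1-e^{-x}$ on $[0,\infty)$.

For the right side, the mean value theorem gives $\sigma(\Delta R)-\sigma(\Delta\bar R)=\omega\,\Delta f$ with $\omega=\omega(\tau,\tau')\in[\sigma'(B),1/4]$. Since $\mathbb Ef=0$,

$$\eta(\tau)=\mathbb E_{\tau'}\big[(1/4-\omega)(f(\tau')-f(\tau))\big].$$

Let $\gamma=1/4-\sigma'(B)$. Then $\eta\le\gamma\,\mathbb E(f-\min f)$ and $-\eta\le\gamma\,\mathbb E(\max f-f)$, so $\operatorname{osc}\eta\le\gamma\operatorname{osc}f$. The first claim follows from $\gamma/\sigma'(B)=\sinh^2(B/2)$.

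If $B\le1$, then $\sinh^2(B/2)\le0.272B^2$ and $\operatorname{osc}f\le2$. Since $-\log(1-x)\le1.5x$ on $[0,0.55]$, we get $\operatorname{osc}u\le\frac12B^2\operatorname{osc}f$. Lemma 3 gives both stated bounds.

Under squared loss, the centered minimizer solves $(I+A)G=R-\mathbb ER$. Its solution is $\bar R_1-\mathbb ER$. ∎

For large $B$, looking only at the two extreme trajectories loses a full factor $e^B$. The next proof uses every level set of the error.

**Theorem 10.** (Restatement of Theorem 3) *Let $\kappa=1/\sigma'(B)$ and use full-memory models.*

*(a) For every $\mu$, every $Q$ and every unilaterally supported $\pi$,*

$$\text{Nash-Gap}_R(\pi)\le\text{Nash-Gap}_G(\pi)+1300\,m(1+B)\,b\Lambda_\kappa.$$

*(b) Suppose $b\le1\le B\le bH/2$. For temporal smoothing with any $\lambda>0$, there are an $m$-player game with return range $B$ and a law $\mu$ of full support in which every learned equilibrium has true Nash gap at least $c\,m\min\{1,b\Lambda_\kappa\}$. Here $c>0$ is an absolute constant.*

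*Proof of (a).* Fix a player. Put $u=G-\bar R_\kappa$, $f=R-\bar R_\kappa$ and $\varepsilon=\operatorname{osc}f\le2b\Lambda_\kappa$. If $\varepsilon>1/320$, this player's true gain from deviating is at most $B\le320B\varepsilon$, which suffices. So assume $\varepsilon\le1/320$.

**Step 1: an inequality across each level.** Lemmas 2 and 3 give

$$W_G-W_R+Au=-f/\kappa.$$

Fix $v\in[\min u,\max u)$. Let $U=\{u>v\}$, and let $C$ be the event $\{\tau\in U,\ \tau'\notin U\}$. It has positive probability.

Multiply the equation by $\mathbf 1_U$ and take expectations, using $f(\tau)=\mathbb E_{\tau'}\Delta f$. Pairs with both trajectories in $U$ cancel by antisymmetry. By (P2) and $1/\kappa\le\sigma'(\Delta R)$,

$$\mathbb E\big[\mathbf 1_C(\sigma(\Delta G)-\sigma(\Delta R))\big]\le-\frac1\kappa\mathbb E[\mathbf 1_C\Delta f]\le\varepsilon\,\mathbb E[\mathbf 1_C\sigma'(\Delta R)].$$

We have $\Delta G\ge\Delta R+\Delta u-\varepsilon$. Lemma 4 therefore gives $\sigma(\Delta G)-\sigma(\Delta R)\ge\sigma'(\Delta R)(1-e^{\varepsilon-\Delta u})$. Rearranging and using $(1-\varepsilon)e^{-\varepsilon}\ge1-2\varepsilon$,

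$$\mathbb E\big[\mathbf 1_C\,\sigma'(\Delta R)(1-e^{-\Delta u})\big]\le2\varepsilon\,\mathbb E\big[\mathbf 1_C\,\sigma'(\Delta R)\big].\tag{8}$$

The left integrand is nonnegative, because $\Delta u>0$ on $C$.

**Step 2: the weight is comparable to a sum of few products.** Subtract a constant so that $\min R=0$. For integers $0\le j\le\max R$, define $\varphi_j=e^{j-R}\,\mathbf 1\{R\ge j\}$. There are at most $B+1$ such functions. With $r=\min\{R(\tau),R(\tau')\}$,

$$K(\tau,\tau'):=\sum_j\varphi_j(\tau)\varphi_j(\tau')=e^{-|\Delta R|}\sum_{0\le j\le r}e^{-2(r-j)}.$$

The last sum lies in $[e^{-2},(1-e^{-2})^{-1}]$. Since $e^{-|a|}/4\le\sigma'(a)\le e^{-|a|}$, we obtain $K/5\le\sigma'(\Delta R)\le8K$. Thus (8) holds with $K$ in place of $\sigma'(\Delta R)$ and $80\varepsilon$ in place of $2\varepsilon$.

Let $\mu_j$ be the probability measure proportional to $\varphi_j\mu$. Both sides of the new inequality are sums over $j$. Hence some $j$ has $0<\mu_j(U)<1$ and

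$$\mathbb E_{\tau\sim\mu_j(\cdot\mid U),\ \tau'\sim\mu_j(\cdot\mid U^c)}\big[1-e^{-\Delta u}\big]\le80\varepsilon.\tag{9}$$

**Step 3: each level is near a median.** For each $j$, fix a median $v_j$ of $u$ under $\mu_j$. These medians do not depend on $v$. Consider the conditional laws in (9).

If $v_j>v$, then $u(\tau)\ge v_j$ with probability at least $1/2$, while $u(\tau')\le v$ always. If $v_j\le v$, then $u(\tau')\le v_j$ with probability at least $1/2$, while $u(\tau)>v$ always. In both cases $\Delta u\ge|v-v_j|$ with probability at least $1/2$.

So $1-e^{-|v-v_j|}\le160\varepsilon\le1/2$, which gives $|v-v_j|\le320\varepsilon$.

The interval $[\min u,\max u)$ is therefore covered by at most $B+1$ intervals of length $640\varepsilon$. It follows that

$$\operatorname{osc}(G-R)\le\operatorname{osc}u+\varepsilon\le641(B+1)\varepsilon.$$

This bounds the excess of the player's true deviation gain over the learned one. Summing over players proves (a).

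*Proof of (b).* First take $m=1$. Let $n=n_*$ be as in Lemma 5, and put $t=H-n+1\ge2$ and $d=\min\{1,nb/2\}$.

At step 1 the player picks *idle*, *safe* or *work*. After *work*, the player picks a sign at step $t$. The state records all choices. The four trajectories have returns

$$R_{\rm idle}=0,\qquad R_{\rm safe}\in(B-d,B),\qquad R_-=B-d,\qquad R_+=B.$$

The value of $R_{\rm safe}$ is chosen below. Spread $R_{\rm safe}$ or $B-d$ evenly over the episode, and spread the extra $d$ evenly over the last $n$ steps. All rewards then lie in $[0,b]$. Give each non-idle trajectory probability $\delta$.

Normalize $G_{\rm idle}=0$ and put $x=G_+-G_-$. Since $c_1=0$, we have $(AG)_\pm=\pm c_tx/2$ and $(AG)_{\rm safe}=0$. At $\delta=0$, the three non-idle equations in (7) become

$$G_{\rm safe}=R_{\rm safe},\qquad\sigma(G_\pm)\pm c_tx/2=\sigma(R_\pm).\tag{10}$$

The last two equations have a unique solution, since they are the optimality conditions of the strictly convex, coercive function $\sum_\pm[\log(1+e^{G_\pm})-\sigma(R_\pm)G_\pm]+c_tx^2/4$. If $x\le0$, they would give $G_+\ge R_+>R_-\ge G_-$, a contradiction. So $R_-<G_-<G_+<R_+$.

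Let $D=R_+-G_+$. The function $\sigma$ rises by the same amount on $[R_-,G_-]$ and on $[G_+,R_+]$. Its concavity on $[0,\infty)$ gives $G_--R_-\le D$. Also $c_tx/2\le\sigma'(B-1)D\le eD/\kappa$. Therefore

$$d\le2D+x\le2eD\Big(1+\frac1{\kappa c_t}\Big),\qquad\text{so}\qquad D\ge\frac d{2e}\cdot\frac{\kappa\lambda}{\kappa\lambda+S_n}.$$

If $\kappa\lambda<1$, then $n=1$ and $d=b/2$. Otherwise the last fraction is at least $1/2$ and $n\asymp\Lambda_\kappa$. In both cases Lemma 5 gives $D=\Omega(\min\{1,b\Lambda_\kappa\})$.

Choose $R_{\rm safe}=B-D/2$. In (10), *safe* has strictly the highest learned return.

The three non-idle equations are smooth in $\delta$ and $G$, and their Jacobian in $G$ is positive definite at $\delta=0$. By the implicit function theorem, they have a solution with the same strict ordering for small $\delta>0$. The idle equation follows from the other three, because the residual of (7) has mean zero. By Lemma 2, the learned optimum is *safe*, and it loses $D/2$.

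For $m$ players, run independent copies with the product behavior law. The one-player solution, viewed as a function of player $i$'s copy, solves (7) in the product game. It is therefore player $i$'s learned return, and the gaps add. ∎

**Remark (three running numbers suffice).** Suppose $\mu$ is Markov and the penalty is temporal smoothing. Then the learned $\hat g_h$ depends on the history only through $z_h$ and the three numbers $\hat g_{h-1}$, $\sum_{t<h}\hat g_t$ and $\sum_{t<h}r_t$.

To see this, let $\Phi(x)=\mathbb E\log(1+e^{x-\hat G})$. The strictly convex functional $2\mathbb E[\Phi(G)-W_RG]+\lambda\mathcal E(g)$ has the same gradient at $\hat g$ as (2), so $\hat g$ is its unique minimizer. After any history $z_{1:h}$, the continuation of $\hat g$ uniquely minimizes the corresponding conditional functional. Since $W_R$ is a function of $R$, that conditional problem depends only on the listed quantities.

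### A.3 Full Memory is Conservative

**Theorem 11.** (Restatement of Theorem 4) *Let $G$ be the full-memory learned return for any $\mu$, any $Q$ and any noisy preferences. Let $\beta\ge0$. Suppose $\pi$ maximizes $\mathbb E_\pi G-\beta\,\mathrm{KL}(P^\pi\|\mu)$ over joint policies whose trajectory law $P^\pi$ is supported on $\mathcal T$. Then*

$$\mathbb E_\pi W\ge\mathbb E_\pi W_G.$$

*If transitions are deterministic, both sides are at least $1/2$.*

*Proof.* Let $\pi^t$ follow $\pi$ for $t$ steps and the behavior policy afterwards. Then $\mathbb E_{\pi^t}G=\mathbb E_\pi E_tG$. Its divergence from $\mu$ equals the divergence between the marginals of $P^\pi$ and $\mu$ on $z_{1:t}$, which is at most $\mathrm{KL}(P^\pi\|\mu)$. Optimality of $\pi$ therefore gives $\mathbb E_\pi(G-E_tG)\ge0$. By (6) and (7),

$$\mathbb E_\pi(W-W_G)=\sum_{t=0}^{H-1}(c_{t+1}-c_t)\,\mathbb E_\pi(G-E_tG)\ge0.$$

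With deterministic transitions, $P^\pi\propto\mu e^{G/\beta}$ if $\beta>0$, and $P^\pi$ is supported on the maximizers of $G$ if $\beta=0$. The function $W_G$ is increasing in $G$ and has mean $1/2$ under $\mu$. Hence $\mathbb E_\pi W_G\ge1/2$. ∎

### A.4 Auxiliary Lemmas

**Lemma 4.** *For all real $a$ and $x$, $\sigma(a+x)-\sigma(a)\ge\sigma'(a)(1-e^{-x})$. The same lower bound holds for $\sigma(a)-\sigma(a-x)$.*

*Proof.* We have $(\log\sigma')'=1-2\sigma\ge-1$. So $\sigma'(a+w)\ge\sigma'(a)e^{-w}$ for $w\ge0$, with the reverse inequality for $w\le0$. Integrate from $0$ to $x$. For the second claim, replace $a$ by $-a$. ∎

**Lemma 5.** *For temporal smoothing, $c_1=0$ and $c_t=\lambda/S_{H-t+1}$ for $t\ge2$. Let $n_*=\min\{H-1,\max\{1,\lfloor(\kappa\lambda)^{1/3}\rfloor\}\}$. Then*

$$\tfrac12n_*\min\{1,\kappa\lambda\}\le\Lambda_\kappa\le\min\big\{4\kappa\lambda,\ \tfrac74(\kappa\lambda)^{1/3},\ H\big\},$$

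*and the two bounds agree up to an absolute constant.*

*Proof.* A constant vector gives $c_1=0$. If $t\ge2$ and $x_1=\dots=x_{t-1}=0$, then

$$\sum_hx_h=\sum_{h\ge t}(H-h+1)(x_h-x_{h-1}).$$

Cauchy–Schwarz and its equality case give the value of $c_t$. Thus $\Lambda_\kappa=\sum_{n=1}^{H-1}\kappa\lambda/(\kappa\lambda+S_n)$, where $n^3/3\le S_n\le n^3$.

Each of the first $n_*$ terms is at least $\frac12\min\{1,\kappa\lambda\}$, which gives the lower bound. The upper bounds follow from $\sum_n3/n^3\le4$, from the fact that each term is at most $1$, and from

$$\int_0^\infty\frac{dx}{1+x^3/(3\kappa\lambda)}=\frac{2\pi}{3\sqrt3}(3\kappa\lambda)^{1/3}\le\tfrac74(\kappa\lambda)^{1/3}.\qquad∎$$

## Appendix B Missing Proofs in Section 5

### B.1 Variance Normalization

*Proof of Theorem 5(a).* Let $g_\lambda$ be the minimizer at weight $\lambda$ with centered return $G_\lambda$. It is unique, because the differences and the sum of a sequence determine it. By Lemma 1, $g_\lambda=\sum_tx^{(t)}D_tG_\lambda$, where the vectors $x^{(t)}$ do not depend on $\lambda$. Strict convexity and coercivity make $G_\lambda$, and hence $g_\lambda$, continuous in $\lambda$.

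Theorem 9 with $B=1$ and Lemma 5 give

$$\operatorname{osc}(G_\lambda-R)\le9\lambda^{1/3}/H.\tag{11}$$

In particular, $g_\lambda$ stays bounded and $\lambda V(g_\lambda)\to0$ as $\lambda\to0$. By Jensen's inequality, $V(g)\ge\operatorname{Var}(G)/H^2$ for every model.

Put $\bar\lambda=4\alpha H^2/s^2$. For $\lambda\le\bar\lambda$, the assumption on $H$ makes the right side of (11) at most $s$. Then $G_\lambda-R$ has standard deviation at most $s/2$, so $\operatorname{Var}G_\lambda\ge s^2/4$. Hence $\bar\lambda V(g_{\bar\lambda})\ge\alpha$. The intermediate value theorem gives a stationary point with $\lambda\le\bar\lambda$ and $\operatorname{Var}G\ge s^2/4$.

Conversely, every stationary point with $\operatorname{Var}G\ge s^2/4$ has $\lambda=\alpha/V(g)\le\bar\lambda$. The gap bound follows from (1) and (11). ∎

*Proof of Theorem 5(b).* Use the game of Theorem 7 with $b=1/H$ and $\delta=1$. Then $s\ge\zeta\ge10^{-3}$. By (5), uniformly in $\lambda$,

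$$\hat\zeta=\zeta+O(H^{-1/2}),\qquad|\hat\zeta|/H\le4\epsilon,\qquad|\hat p|,|\hat q|\le20\epsilon.$$

For large $H$ this gives $(\zeta/(2H))^2\le V(g_\lambda)\le b^2$. The continuous function $\lambda V(g_\lambda)$ therefore takes the value $\alpha$, so a stationary point exists. Every stationary point has $\lambda\ge\alpha H^2\ge1$, and Theorem 7 gives the gap.

The learned team optimum plays $\xi=1$ and all $a_j=-1$. Under this policy and under $\mu$, the sums $pX_++qX_-$ and $\hat pX_++\hat qX_-$ have variance $O(1/H)$. Both have mean zero under $\mu$. Under the learned optimum, the first has mean $-3\zeta/2$ and the second has positive mean.

As $H\to\infty$, $\zeta\to\zeta_0=1/400$. The true win rate tends to $\frac12[\sigma(-3\zeta_0/2)+\sigma(\zeta_0/2)]<\frac12$. The predicted win rate has limit inferior at least $\frac12[\sigma(0)+\sigma(2\zeta_0)]>\frac12$, uniformly over stationary points. ∎

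### B.2 Return-Preserving Smoothing

*Proof of Theorem 6.* By induction, $Y_h=\sum_{t\le h}g_t+(H-h)g_h$. At $h=H$ we have $n=S_n=1$, so $\sum_tg_t=Y_H=\hat M_H=F$.

For $h<H$, let $\Psi_h=\mathbb E(M_h-Y_h)^2/S_{H-h}$ and $\varepsilon_h=\mathbb E(\hat M_h-M_h)^2$. Fix $2\le h<H$, and write $n=H-h+1$, $d_h=g_h-g_{h-1}$ and $X=M_h-Y_{h-1}$. Since $S_n=S_{n-1}+n^2$,

$$d_h^2+\frac{(X-nd_h)^2}{S_{n-1}}=\frac{X^2}{S_n}+\frac{S_n}{S_{n-1}}\Big(d_h-\frac{nX}{S_n}\Big)^2.$$

The variable $X$ is the sum of the orthogonal terms $D_hF$ and $M_{h-1}-Y_{h-1}$. Taking expectations and using (3),

$$\mathbb Ed_h^2+\Psi_h=\Psi_{h-1}+\frac{\mathbb E(D_hF)^2}{S_n}+\Big(\frac1{S_{n-1}}-\frac1{S_n}\Big)\varepsilon_h.$$

At the two ends, $\Psi_1=\varepsilon_1/S_{H-1}$ and $\mathbb Ed_H^2=\Psi_{H-1}+\mathbb E(D_HF)^2$.

Sum these identities. The terms in $D_hF$ add up to $\mathcal E^*(F)$ by Lemmas 1 and 5. The coefficients of the $\varepsilon_h$ are nonnegative and sum to $1/S_1=1$. This proves the roughness bound.

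Finally, suppose $F$ is a sum of rewards in $[0,b]$. Then $\sum_{h>H-n}\mathbb E(D_hF)^2=\mathbb E\operatorname{Var}(F\mid z_{1:H-n})\le b^2n^2/4$. Since $1/S_n$ is decreasing, summation by parts gives

$$\mathcal E^*(F)\le\frac{b^2}4\sum_{n\ge1}\frac{2n-1}{S_n}\le\frac{b^2}4\sum_{n\ge1}\frac6{n(n+1)}=\frac32b^2.\qquad∎$$
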